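# Ordered Thresholds: A Dichotomy for Safe Control under Iterated CPCTL Specifications

Claude

*Autonomous unpublished manuscript*

## Abstract

Shielding has recently been extended to CPCTL and evaluated on a nested constraint: with high probability, the probability of remaining safe must never become too low. We ask how often this nesting can be repeated before exact control becomes impossible. The answer depends on the order of the thresholds. We classify every formula $\mathbb P_{\ge p_k}(\mathbf G\cdots\mathbb P_{\ge p_1}(\mathbf G\,\neg\texttt{unsafe}))$ with rational thresholds in $(0,1)$. If $p_1\le\dots\le p_{k-1}$, synthesis takes polynomial time, with no tolerance and no Slater assumption. Otherwise, it is $\Pi^0_1$-complete. In the ordered case, we further show that an agent that records its coin flips attains the optimal discounted reward with finite memory, and that the reward threshold problem is decidable. Without recorded coins, optimality can require infinite memory at depth two.

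## 1 Introduction

**Nested Safety Constraints.** An avoidance constraint bounds the probability that an agent ever fails. A nested constraint bounds the probability that such a guarantee is ever lost. Hamel-De le Court, Ohlmann, and Belardinelli (2026) design a shield, SC², for the logic CPCTL, and evaluate it on

$$\Phi_q=\mathbb P_{\ge q}\big(\mathbf G\,\mathbb P_{\ge0.6}(\mathbf G\,\neg\texttt{unsafe})\big),\qquad q\in\{0.5,0.9\}.$$

They read a failure of the inner formula as a call for human takeover. The pattern iterates naturally: a third layer bounds the chance that a takeover ever becomes likely, and so on. We call these formulas *towers*.

The optimality theorem for SC² presupposes an exact realizability set and an optimal policy of an MDP with a continuum of states. This leaves open whether the exact problem can be solved, even for $\Phi_q$. We ask for which towers it can.

**Main Contribution.** Call a tower *ordered* if its thresholds, except the outermost one, do not decrease from the inside out. We prove the following.

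- For every ordered tower, of any fixed depth, synthesis takes polynomial time.
- For every ordered tower, the optimal reward among *mixed* policies is attained with finite memory, and comparing it with a rational threshold is decidable. Mixed policies record their coin flips, as the sampled policies of SC² do during training.
- For every other tower, synthesis is undecidable.

Both benchmark formulas are ordered, and one more layer separates them: synthesis is polynomial for $\mathbb P_{\ge0.9}(\mathbf G\,\Phi_{0.9})$ and undecidable for $\mathbb P_{\ge0.9}(\mathbf G\,\Phi_{0.5})$.

### 1.1 Related Work

**PCTL and CPCTL Synthesis.** Brázdil et al. (2006) prove that PCTL synthesis is undecidable, using operators outside CPCTL. Ohlmann, Hamel-De le Court, and Belardinelli (2025) introduce CPCTL and give a value iteration that is complete under a Slater assumption. They observe that the safest policy need not be the best one at depth two, and leave the decidability of safe PCTL synthesis open. Our lower bound settles this with one atom, three operators and no conjunction.

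**Constraints after Every History.** Our reductions lead to MDPs in which an expected onward cost is bounded after every history. For one such constraint, Zhang, Cheng, and Conitzer (2022) give an exact polynomial algorithm over a finite horizon, and an approximation over a discounted infinite horizon. Gan and Mandal (2026) give a bicriteria approximation. These problems are convex. Towers are not, since a policy may abandon an inner guarantee at a price. Multipliers that only increase along a run are a classical idea from contract theory (Harris and Holmström 1982; Marcet and Marimon 2019). We compute them in decreasing order, as is done for Gittins indices (Varaiya, Walrand, and Buyukkoc 1985).

**Several Discount Factors.** Rewards are discounted while risks are not. For constraints imposed at the initial state only, unequal discount factors lead to eventually stationary policies (Feinberg and Shwartz 1995; Chatterjee, Forejt, and Wojtczak 2013). We use their idea that the slower discount eventually dominates. In a tower, however, new constraints can become tight at arbitrarily late times.

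**Encodings.** Forcing successors to agree through strict convexity is an idea used by Chodil and Kučera (2024) for PCTL satisfiability. Checking zero tests on side branches goes back to Lincoln et al. (1992).

## 2 Preliminaries

This section fixes the models (Sec. 2.1) and the specifications (Sec. 2.2). For standard facts on MDPs and end components, see (Puterman 1994; Baier and Katoen 2008).

### 2.1 Stochastic Models

**Markov Decision Processes.** An MDP $\mathcal M$ has finite sets of states $S$ and actions $A(s)$, rational transition probabilities $P(s'|s,a)$ and rewards $R(s,a)$, a rational discount factor $\gamma\in(0,1)$, and an initial state $s_0$. Some states are labeled $\texttt{unsafe}$. We write $\mathcal R$ for the expected discounted reward, and $R^*(s)$ for its unconstrained optimum from $s$.

**Policies.** An *ordinary* policy maps each history of states and actions to a distribution over actions. A *mixed* policy picks a finitely supported distribution over pairs of an action and a *signal* in $\mathbb N$. The signal does not affect the dynamics, but it becomes part of the history. In Theorem 7 of (Hamel-De le Court, Ohlmann, and Belardinelli 2026), the sampled profile map is such a signal.

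Unless stated otherwise, policies are mixed and histories have positive probability. A policy is *finite-state* if it depends only on the current state and a finite memory, updated deterministically along the history.

### 2.2 Towers

For rational $p_1,\dots,p_k\in(0,1)$, let

$$T_0=\neg\texttt{unsafe},\qquad T_i=\mathbb P_{\ge p_i}(\mathbf G\,T_{i-1}),\qquad\alpha_i=1-p_i.$$

Formulas are evaluated in the Markov chain of histories induced by a single policy. The *$i$-th risk* $u_i(h)$ is the probability, given $h$, that $T_{i-1}$ fails now or later. Thus $h\models T_i$ if and only if $u_i(h)\le\alpha_i$.

If $h\not\models T_{i-1}$, then $u_i(h)=1$. Otherwise, $u_i(h)$ is the average of $u_i$ over the next step. Hence each $u_i$ is a supermartingale, $T_i$ implies $T_{i-1}$, and $u_1\le\dots\le u_k$.

## 3 Towers: Theoretical Background

In this section, we state the classification and prove two lemmas used throughout.

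### 3.1 Problem Statement

**Definition 1.** *Fix a tower $T_k$. The **synthesis problem** asks, given $\mathcal M$, whether some policy satisfies $T_k$ at $s_0$. The **reward problem** also takes a rational $\rho$ and requires $\mathcal R\ge\rho$. The tower is **ordered** if $p_1\le\dots\le p_{k-1}$.*

**Theorem 1 (Dichotomy).**

*(i) If $T_k$ is ordered, synthesis is solvable in polynomial time. Positive instances have an ordinary witness with at most $k(|S|+1)$ memory states.*

*(ii) If $T_k$ is ordered and some policy satisfies it, then a finite-state mixed policy maximizes $\mathcal R$ among the mixed policies that satisfy it. The optimum is algebraic, and the reward problem for mixed policies is decidable.*

*(iii) If $T_k$ is not ordered, both problems are $\Pi^0_1$-complete, for ordinary and for mixed policies.*

The three parts are proved in Sections 4, 5 and 6.

### 3.2 From Local Constraints to Satisfaction

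**Lemma 1 (Propagation).** *Let $\tau$ be a stopping time and $e_l(h)=\mathbb E[u_l(h_\tau)\mathbf 1_{\tau<\infty}\mid h]$. Suppose that every history $h$ strictly before $\tau$ satisfies $T_0$ and $e_l(h)\le\alpha_l$ for $1\le l\le i$. Then these histories satisfy $T_i$, and $u_l(h)=e_l(h)$ for $l\le i+1$. If the tower is ordered and $i<k$, it suffices to check $e_i(h)\le\alpha_i$.*

*Proof.* We use induction on $l$. If $T_{l-1}$ holds before $\tau$, it can only fail from $\tau$ on, so $u_l=e_l$. For $l\le i$, this gives $T_l$ before $\tau$. In the ordered case, $e_l\le e_i\le\alpha_i\le\alpha_l$. □

**Lemma 2.** *For every tower, both problems are in $\Pi^0_1$, for ordinary and for mixed policies.*

*Proof.* Consider the tree of all possible histories, with signals in $\{0,\dots,k+1\}$ in the mixed case. Give each $h$ a distribution over the next choice, numbers $z_1(h),\dots,z_k(h)\in[0,1]$, and a number $r(h)$ with $|r(h)|\le\max|R|/(1-\gamma)$. Impose the following constraints:

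- $z_i(h)$ is at least the next-step average of $z_i$, and $r(h)$ is the next-step average of $R+\gamma r$;
- $z_1(h)=1$ if $h$ ends in an unsafe state;
- for $i<k$, either $z_i(h)\le\alpha_i$ or $z_{i+1}(h)=1$;
- at the root, $z_k\le\alpha_k$ and, for the reward problem, $r\ge\rho$.

A nonnegative supermartingale that equals $1$ on a set bounds the probability of reaching it. By induction on $i$, a solution therefore defines a policy with $u_i\le z_i$ and reward $r$.

Conversely, a witness gives a solution with $z_i=u_i$, and with $z_i=1$ on histories of probability zero. Carathéodory's theorem, applied from the root down, reduces each support to $k+2$ pairs while keeping the $k+1$ averages.

The constraints are closed subsets of a compact product space. They are thus solvable if and only if every finite subfamily is, and each finite subfamily is decidable (Tarski 1951). □

## 4 The Synthesis Algorithm

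In this section and the next, the tower is ordered. We show that, without rewards, a policy never gains by abandoning the guarantee just below the risk it minimizes. Each layer then becomes a convex problem, which we solve exactly.

### 4.1 Removing One Layer

Let $m_i(s)$ be the infimum of $u_i$ over the policies started at $s$. Let $B_0$ be the set of unsafe states, and $B_i=\{s:m_i(s)>\alpha_i\}\supseteq B_0$. Let $W$ be the set of states from which $B_0$ can be avoided surely. Then $m_{i+1}=1$ on $B_i$, and all $m_i$ vanish on $W$. Since $u_i$ is a supermartingale, every state has a *greedy* action $a$, that is, one with

$$\textstyle\sum_{s'}P(s'|s,a)\,m_i(s')\le m_i(s).$$

Fix $1\le i<k$ and let $Q=S\setminus(W\cup B_i)$. An end component inside $Q$ would lie in $W$, so every policy leaves $Q$ at an almost surely finite time $\tau$. Assign the terminal payoff $(0,0)$ to $W$ and $(m_i(s),1)$ to $s\in B_i$. Write $(c(h),d(h))$ for its conditional expectation. A policy is *admissible* if $c(h)\le\alpha_i$ at every history before $\tau$. The greedy policy is admissible.

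**Lemma 3.** *Suppose that $m_i$ is attained at every state. For $s\in Q$, $m_{i+1}(s)$ is the infimum of $d(s)$ over admissible policies.*

*Proof.* Extend an admissible policy by playing safely from $W$ and attaining $m_i$ from $B_i$. Lemma 1 gives $u_{i+1}(s)=d(s)$.

Conversely, take any policy $\pi$, and let $\tau'$ be the first time $T_i$ fails. Follow $\pi$ until $\tau\wedge\tau'$, and then play greedily. After the switch, $c(h)\le m_i(\mathrm{last}(h))\le\alpha_i$ until $\tau$. Before it,

$$c(h)\le\mathbb E[m_i(\mathrm{last}(h_{\tau\wedge\tau'}))\mid h]\le\mathbb E[u_i^\pi(h_{\tau\wedge\tau'})\mid h]\le u_i^\pi(h)\le\alpha_i .$$

The new policy is thus admissible. It ends in $B_i$ only on runs where $\tau'$ has occurred, so $d(s)\le u^\pi_{i+1}(s)$. □

### 4.2 The Algorithm

Write $\alpha=\alpha_i$. The algorithm *freezes* states of $Q$ one at a time. A frozen state $s$ becomes terminal, with a payoff $(\alpha,D(s))$.

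In the current MDP, let $V(s,\lambda)$ be the unconstrained minimum of $d+\lambda c$. It is concave and piecewise linear in $\lambda$. Its right and left derivatives are the least and greatest values of $c$ among $\lambda$-optimal policies. They are attained at all states at once by deterministic memoryless policies $\sigma^+$ and $\sigma^-$.

Call $\lambda\ge0$ *good* if the right derivative is at most $\alpha$ at every unfrozen state of $Q$. Initially, all large $\lambda$ are good, because the greedy policy is admissible.

**Algorithm 1.** For $j=1,2,\dots$:

1. Compute the least good value $\lambda_j$, and $\sigma^\pm$ at $\lambda_j$. If $\lambda_j=0$, set $\sigma_j=\sigma^+$ and stop.
2. Deform $\sigma^+$ into $\sigma^-$, one state at a time, by shifting probability between the two actions. Let $\sigma_j$ be the last policy before $c\le\alpha$ first fails at an unfrozen state.
3. Pick an unfrozen $s_j\in Q$ with $c^{\sigma_j}(s_j)=\alpha$, and freeze it with $D(s_j)=d^{\sigma_j}(s_j)$.

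The output policy plays $\sigma_j$, where $j$ is the least index of a frozen state visited so far, or the index of the last round if there is none.

**Lemma 4 (Optimality of the algorithm).** *Algorithm 1 runs in polynomial time. Its output is admissible and minimizes $d$ among admissible policies, from every state of $Q$.*

*Proof.* If $\lambda_j>0$, minimality implies that $\sigma^-$ violates $c\le\alpha$, so steps 2 and 3 are well defined. The policy $\sigma_j$ is $\lambda_j$-optimal. Freezing $s_j$ changes neither its payoffs nor $V(\cdot,\lambda_j)$. Hence $\lambda_j$ remains good and $\lambda_{j+1}\le\lambda_j$. There are at most $|Q|+1$ rounds.

By induction on $j$, the output with memory $j$ has the payoffs that $\sigma_j$ had in round $j$. It is therefore admissible.

For optimality, we show by induction on $j$ that every admissible policy from $s_j$ satisfies

$$d+\lambda c\ge D(s_j)+\lambda\alpha\qquad\text{for all }\lambda\le\lambda_j.\tag{1}$$

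Stop an admissible policy on reaching $\{s_1,\dots,s_{j-1}\}$, and apply (1) there with $\lambda=\lambda_j$. This gives $d+\lambda_jc\ge V(s,\lambda_j)$ from every state $s$ that is unfrozen in round $j$. At $s_j$, the right-hand side is $D(s_j)+\lambda_j\alpha$. Adding $(\lambda-\lambda_j)c\ge(\lambda-\lambda_j)\alpha$ proves (1). Taking $\lambda=0$ gives optimality at the frozen states. The same stopping argument in the last round gives it at the others.

It remains to bound the running time. The value $\lambda_j$ is the largest, over $s$, of the least maximizer of $V(s,\lambda)-\alpha\lambda$ on $\lambda\ge0$. The Bellman inequalities are jointly linear in $V$ and $\lambda$, so linear programming finds it.

In step 2, Cramer's rule makes each value of $c$ a ratio of affine functions of the shifted probability, with coefficients independent of $D$. Every $\sigma_j$ thus has size polynomial in the original input. The numbers $D(s_j)$ solve a triangular linear system with coefficients of polynomial size, so they have polynomial size too. □

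*Proof of Theorem 1(i).* The value $m_1$ is a minimal reachability probability. It is computable in polynomial time and attained without memory. Lemmas 3 and 4 compute and attain $m_{i+1}$ from $m_i$, using at most $|S|+1$ further memory states. After $k-1$ such steps, we test whether $m_k(s_0)\le\alpha_k$. □

## 5 Optimal Rewards with Finite Memory

With rewards, abandoning a guarantee can be profitable, and Lemma 3 no longer suffices. In this section, we show that optimal policies nevertheless need only finite memory.

A *lottery* is a finite convex combination of policies from one state. Its risks and reward are the corresponding averages. After the first step of a run, a lottery can be drawn as part of the preceding signal. Let

$$H_i(s,v)=\sup\{\mathcal R:\text{lotteries from }s\text{ with }u_i\le v\},\qquad v\in[m_i(s),1].$$

This function is concave and nondecreasing, and $H_i(s,1)=R^*(s)$. We set $u_0=m_0=0$ and $\alpha_0=1$, so that $H_0(s,\cdot)=R^*(s)$.

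**Theorem 2 (Finite-state domination).** *In every MDP, for $1\le i\le k$:*

*(a) every lottery can be replaced by a lottery of finite-state policies, without increasing $u_{i-1}$ or $u_i$ and without decreasing $\mathcal R$;*

*(b) $H_i(s,\cdot)$ is Lipschitz, and its values are attained by such lotteries.*

Statement (b) also holds for $i=0$. We assume it for some $i<k$, and prove both statements for $i+1$. Write $\alpha,m,B,H$ for $\alpha_i,m_i,B_i,H_i$.

### 5.1 Augmentation

We augment the MDP as SC² does, but with only two counters. There is an *entry node* $s$ for each state, and a *guarded node* $s^\circ$ for each $s\notin B$. The options at $s$ are *exit* and, if $s\notin B$, *stay*, which leads to $s^\circ$. The options at $s^\circ$ are the actions of $\mathcal M$, which lead to entry nodes. An action $o$ has its usual reward $R_o$ and the factor $\gamma_o=\gamma$. Exit and stay have $R_o=0$ and $\gamma_o=1$.

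**Definition 2 (Plans).** *A plan is a finitely branching tree whose vertices carry a node and a **promise** $(u,v)\in[0,1]^2$. Each vertex draws an option at random, and has a child for each successor of that option. An option may be listed several times, with different children. Exiting at $s$ leads to a leaf with a promise $(u',1)$, where $u'\in[m(s),1]$, and with final reward $H(s,u')$. At each inner vertex, the promises $(u',v')$ of the children satisfy*

$$u=\mathbb E[u'],\qquad v\ge\mathbb E[v'],\qquad\text{and }u\le\alpha\text{ if the node is guarded.}$$

*A plan is **finite** if it has finitely many distinct subtrees.*

Every node has a plan: exit, after a greedy action if the node is guarded.

A plan from $s$ yields a lottery with the same reward, $u_i\le u$ and $u_{i+1}\le v$. Indeed, we draw each choice between exit and stay with the preceding signal, attain $H$ after exiting, and apply Lemma 1 to the exit time. Likewise, a plan from $s^\circ$ yields a single policy. Finite plans yield finite-state policies. Conversely, a policy yields a plan with at least the same reward: promise $(u_i(h),u_{i+1}(h))$, and exit when $T_i$ first fails.

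Repeated options can be merged by taking conditional averages of the promises. This keeps the root promise and does not decrease the reward. Plans without repetition form a compact space on which the reward is continuous. Hence the promises available at a node $n$ form a compact convex set, and the best reward $F_n(u,v)$ is attained and concave. Define the *frontier* and its reward by

$$f_n(u)=\min\{v:(u,v)\text{ is available at }n\},\qquad E_n(u)=F_n(u,f_n(u)).$$

We treat the leaves at $s$ as a node with domain $[m(s),1]$, $f=1$ and $E=H(s,\cdot)$.

### 5.2 Plans on the Frontier

**Lemma 5.** *Each $f_n$ is piecewise linear, with finitely many pieces.*

*Proof.* For $\lambda\in\mathbb R$, let $g_n(\lambda)=\min_u(f_n(u)+\lambda u)$. Let $\hat g_n(\lambda)$ be the minimum, over the options at $n$, of the average of $g_{n'}(\lambda)$ over the successors. At entry nodes, $g_n=\hat g_n$.

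At a guarded node, $g_n=\hat g_n$ wherever the right derivative of $\hat g_n$ is at most $\alpha$. Elsewhere, all unguarded minimizers have $u>\alpha$, and convexity gives $g_n(\lambda)=f_n(\alpha)+\lambda\alpha$. As $\hat g_n$ is concave, the two cases are separated by at most one value of $\lambda$. Finally, for $s\in W$, any promise $(u,0)$ with $u\le\alpha$ can be repeated forever, so $g_{s^\circ}(\lambda)=\min(0,\lambda\alpha)$.

Cut $\mathbb R$ at $0$ and at the separating values. On each piece, regard as terminal the leaves, the nodes $s^\circ$ with $s\in W$, and the guarded nodes in the second case. Then $g$ solves the Bellman equation of a finite MDP with terminal payoffs affine in $\lambda$ and no nonterminal end component. The solution is unique, and is a minimum of finitely many affine functions. The claim follows by convex conjugation. □

**Lemma 6.** *Each $E_n$ is Lipschitz, and each value $E_n(u)$ is attained by a finite plan with promise $(u,f_n(u))$.*

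*Proof.* A *cell* is a pair $e=(n,J)$, where $J$ is a maximal interval of linearity of $f_n$ or an endpoint of one. The restriction $E_e$ of $E_n$ to $J$ is concave. For each cell of an inner node, fix $\lambda$ such that $f_n(u)+\lambda u=\hat g_n(\lambda)$ on $J$.

A first step with $\mathbb E[u']=u\in J$ keeps the promise $(u,f_n(u))$ exactly when its options attain $\hat g_n(\lambda)$ and every child minimizes $v'+\lambda u'$. Each child then lies on its frontier, in a cell $e'$ determined by $e$ and the child's node. For each such option $o$, let

$$E_{e,o}(u)=\max\{R_o+\gamma_o\,\mathbb E[E_{e'}(u')]:\mathbb E[u']=u\},$$

which is defined on a fixed interval $J_{e,o}$. Then $E_e$ is the restriction to $J$ of the concave envelope $\hat E_e$ of the $E_{e,o}$. The square of this Bellman operator is a $\gamma$-contraction. Its iterates from $0$, with the leaf values held fixed, converge to $E$ and are bounded by $\bar R=\max|R|/(1-\gamma)$.

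*Lipschitz bound.* Let $\delta>0$ be a lower bound on the nonzero distances between endpoints of the $J_{e,o}$. Let $L\ge2\bar R/\delta$ be a Lipschitz constant for $H$. Suppose that the $E_{e'}$ are concave and $L$-Lipschitz. Then so is $E_{e,o}$, since the average of the $u'$ can be moved by moving all of them in one direction.

Let $b$ be the right endpoint of the domain of $\hat E_e$. We have $E_{e,o}(u)\le\hat E_e(b)+L(b-u)$, because either $J_{e,o}$ ends at $b$, or $b-u\ge\delta$. This bound passes to the envelope, as does its analogue at the left endpoint. By concavity, $\hat E_e$ is $L$-Lipschitz. The property thus holds for all iterates and in the limit.

*Finiteness.* Consider triples $(e,u,\mu)$ where $\mu$ is a supergradient of $\hat E_e$ at $u$. Fix one such $\mu$ for the starting point, and one for each endpoint of each cell.

In an optimal first step for $(e,u,\mu)$, each inner child maximizes $E_{e'}(u')-(\mu/\gamma_o)u'$ over its cell. The maximizers form an interval on which $E$ and $f$ are affine. We may thus replace the child by a random choice between the two ends of this interval. An end that is an endpoint of the cell receives its fixed supergradient. Any other end is interior to the cell and receives $\mu/\gamma_o$, which is then a supergradient of $\hat E_{e'}$ of modulus at most $L$.

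Every multiplier is therefore either a fixed one, or of the form $\mu_0\gamma^{-t}$ with $\mu_0$ fixed and $|\mu_0\gamma^{-t}|\le L$. Only finitely many triples arise. Choosing one first step for each gives a finite plan. By the Bellman equalities and discounting, its reward is $E_n(u)$. □

### 5.3 Reaching the Frontier

The next lemma bounds the reward that extra risk can buy.

**Lemma 7.** *There is a constant $C$ such that $F_n(u,v)\le E_n(u)+C\,(v-f_n(u))$ for all available promises.*

*Proof.* We use the bound of Hoffman (1952): the distance from a point to a nonempty polyhedron is at most a constant times its largest constraint violation, and the constant does not depend on the right-hand sides.

Consider a first step at $n$ whose children lie on their frontiers. Describe it by a vector $z$ listing the option probabilities and, for each option and each cell of a successor, the mass $\theta$ sent there and the first moment $w$ of $u'$. These vectors form a polytope. The average promise $(\bar u(z),\bar v(z))$ is linear in $z$. By concavity on cells, the best reward for a given $z$ is

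$$\Psi(z)=\mathbb E[R_o]+\textstyle\sum\gamma_o\,\theta\,E_{e'}(w/\theta),$$

where terms with $\theta=0$ vanish. By Lemma 6, $\Psi$ is Lipschitz.

If $\bar u(z)=u$, Hoffman's bound gives a point $z^*$ of the polytope with $\bar u(z^*)=u$ and $\bar v(z^*)\le f_n(u)$, at distance $O(\bar v(z)-f_n(u))$ from $z$. As $\Psi(z^*)\le E_n(u)$, a suitable $C$ satisfies

$$\Psi(z)\le E_n(u)+C\,(\bar v(z)-f_n(u)).$$

Now put $G=E(u)+C(v-f(u))$ at each vertex of an arbitrary plan. Let $z$ describe the step at a vertex after lowering its children to their frontiers. Then

$$\mathbb E[R_o+\gamma_oG(\text{child})]\le\Psi(z)+C\,(v-\bar v(z))\le G(\text{vertex}).$$

Since $G$ is bounded, iterating this inequality bounds the reward by $G(\text{root})$. □

*Proof of Theorem 2.* For (a), let $(u,v)$ be the risks $(u_i,u_{i+1})$ of the given lottery, and take a plan attaining $F_s(u,v)$. We have $F_s(u,v)\le F_s(u,1)=H(s,u)\le R^*(s)$, which leaves three cases.

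*Case 1: $F_s(u,v)<H(s,u)$.* By concavity, there is $\eta>0$ with $F_s(u,v-x)\le F_s(u,v)-\eta x$ for all feasible $x\ge0$. Consider an entry vertex reached with probability $\zeta>0$ after $t$ actions, with slack $x=v'-f(u')$. Replace its subtree by an optimal plan on the frontier. This lowers the root promise $v$ by $\zeta x$ and, by Lemma 7, loses at most $\gamma^t\zeta Cx$ in reward. If $\gamma^tC<\eta$, we must have $x=0$. Lemma 6 then makes all subtrees at time $t$ finite.

*Case 2: $F_s(u,v)=H(s,u)<R^*(s)$.* There is $\eta>0$ with $H(s,u-x)\le H(s,u)-\eta x$. At an entry vertex as above, with state $s'$, let $x=u'-m(s')$. Exit there with $m(s')$, and raise the $v$-promises of its ancestors to $1$. This respects the guards, lowers the root promise $u$ by $\zeta x$, and loses at most $\gamma^t\zeta Lx$. Hence, from some time $t_0$ on, every entry vertex has $u'=m(s')$. Its reward is $\bar H(s')=H(s',m(s'))$, since otherwise the same replacement would exceed $H(s,u)$.

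At a state $s'\notin B$, every action has $\mathbb E[m]\ge m(s')$, and equality implies $R+\gamma\mathbb E[\bar H]\le\bar H(s')$. Otherwise, playing it and exiting would contradict the definition of $m$ or $H$. So all actions used from time $t_0$ on satisfy both relations with equality.

Any rule that plays only such actions and exits with $m$ keeps the promise $m$ and earns $\bar H$. Among these rules, a memoryless one minimizes the probability of exiting. We use it from time $t_0$ on.

*Case 3: $F_s(u,v)=R^*(s)$.* The lottery given by the plan lives in the sub-MDP $\mathcal M^*$ of reward-optimal actions, where every policy earns $R^*$. Lemma 6, applied to $\mathcal M^*$, gives a finite plan with no larger risks.

For (b), the value $H_{i+1}(s,v)=\max_uF_s(u,v)$ is attained, and (a) makes the witness finite-state. Let $m'=m_{i+1}(s)=\min f_s$. By Lemma 5, each $u$ is within $O(f_s(u)-m')$ of a minimizer of $f_s$. Lemmas 6 and 7 then give $H_{i+1}(s,v)\le H_{i+1}(s,m')+O(v-m')$. A concave nondecreasing function with this property is Lipschitz. □

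*Proof of Theorem 1(ii).* Take $i=k-1$. The optimum is the best reward of a plan from $s_0^\circ$ with $v\le\alpha_k$, so some policy attains it. Keep its first step, and apply Theorem 2(a) at level $k$ to each continuation. By Lemma 1 with $\tau=1$, the resulting finite-state policy satisfies $T_k$. It is still optimal.

For a fixed finite memory structure and signal set, the constraints of Lemma 2, with one set of variables per state and memory value, form a finite semialgebraic system. The optimum is therefore algebraic, and the positive instances can be enumerated. Lemma 2 enumerates the negative ones. □

Signals cannot be dropped from the finite-memory statement, even for a benchmark formula.

**Example 1.** Take $\Phi_{0.9}$ and $\gamma=1/2$. The only action of $s_0$ loops with probability $2/3$, moves to $s_1$ with probability $1/15$, and otherwise moves to a safe sink. At $s_1$, action $a$ leads to an unsafe sink with probability $2/5$, and otherwise to the safe sink. Action $b$ earns $1$ and leads to the unsafe sink. All other rewards are $0$.

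Let an ordinary policy play $b$ with probability $\theta_t$ after $t$ loops, and put $d_t=\mathbf 1_{\theta_t>0}$. Then $T_1$ always holds at $s_0$, and it fails at $s_1$ exactly when $d_t=1$. The constraint becomes $\sum d_t(2/3)^t\le1/2$, and the reward is $\frac1{30}\sum3^{-t}\theta_t$.

The unique optimum has $\theta=d$, with $d$ lexicographically greatest. That is, $d_t=\lfloor x_t\rfloor$, where $x_0=1/2$ and $x_{t+1}=\frac32(x_t-d_t)$. The number $x_t=\sum_ld_{t+l}(2/3)^l$ has denominator exactly $2^{t+1}$. Thus $d$ is not eventually periodic, and no finite-state ordinary policy is optimal. (Such expansions also underlie the target discounted-sum problem of Boker, Henzinger, and Otop (2015).)

Since $d_0=d_1=0$, the ordinary optimum is at most $1/180$. One fair signal that decides $d_0$ earns $1/60$.

## 6 Undecidability of Unordered Towers

In this section, we fix a tower with $\alpha_j<\alpha_{j+1}$ for some $j\le k-2$. Two inner constraints can now be tight independently, and alternating between them lets us multiply a number by constants. We reduce from non-halting of two-counter machines started at $(\ell_0,0,0)$, which is $\Pi^0_1$-complete (Minsky 1967).

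### 6.1 From Machines to Costs

**Grammars.** A grammar has symbols, some of them *final*, and rules $X\to(A;Y,Z)$ with integers $A\ge2$. The sets $N(X)$ are the least ones such that $1\in N(X)$ for final $X$, and $An\in N(X)$ whenever $n\in N(Y)\cap N(Z)$ for such a rule. For a finite set $\Gamma$, let $[\Gamma]$ be a final symbol with the rules $(A;[\Gamma],[\Gamma])$ for $A\in\Gamma$. It generates the products of elements of $\Gamma$.

The number $2^a3^b5^c7^d11^t$ encodes the counters $a-b$ and $c-d$ and a clock $t$. Each instruction $\ell$ has a nonfinal symbol $X_\ell$, with the following rules.

- For "increment the first counter and go to $\ell'$": $(33;X_{\ell'},X_{\ell'})$.
- For "if the first counter is zero go to $\ell'$, else decrement it and go to $\ell''$": $(11;X_{\ell'},[6,5,7,11])$ and $(22;X_{\ell''},[2,6,5,7,11])$.
- For the second counter: the same, with the primes $2,3$ and $5,7$ exchanged.
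- For every non-halting instruction, additionally: $(11;[2,3,5,7],[2,3,5,7])$.
- For the halting instruction: only $(2;X_\ell,X_\ell)$, which generates nothing.

Suppose that $a\ge b\ge t\ge1$ and $c\ge d\ge t$. The number lies in $N(X_\ell)$ exactly when the first $t$ configurations of the run from $(\ell,a-b,c-d)$ are non-halting. Indeed, for $t=1$ only the additional rule can succeed. For $t>1$ only the rule of the true next step can, and induction applies. With $n_0=2310$, we obtain

$$\text{the machine never halts}\iff n_0^t\in N(X_{\ell_0})\text{ for all }t\ge1.\tag{2}$$

**Weights.** Give each rule $r=(A;Y,Z)$ the factor $A_r=A$ and the subdistribution $P_r=A^{-2}(\mathbf 1_Y+\mathbf 1_Z)$. Add two nonfinal symbols with one rule each:

- $g$, with factor $1/n_0$ and subdistribution $\frac14(\mathbf 1_g+\mathbf 1_{g'})$;
- $g'$, with factor $-1$ and subdistribution $\frac12\mathbf 1_{X_{\ell_0}}$.

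Put $\kappa_X=1$ on grammar symbols, $\kappa_{g'}=1/4$, $\kappa_g=1/(32n_0^2-4)$, and $\kappa_r=2\kappa_X$ for a rule $r$ of $X$. The least weight is $\kappa_g$, and

$$\textstyle\kappa_r=A_r^2\sum_YP_r(Y)\,\kappa_Y.\tag{3}$$

**The Core.** Write $\langle a,b,d\rangle=(a,b,d-a-b)$ and $\Lambda(y_1,y_2)=(1+y_1,1+y_2,1)$, so that

$$\Lambda(y_1,y_2)\cdot\langle a,b,d\rangle=d+y_1a+y_2b.$$

The *core* has the symbols and rules as states, and the following actions.

| State | Action | Cost | Transition |
|---|---|---|---|
| symbol $X$ | $(r,\pm)$, for a rule $r$ of $X$ | $\pm2\langle-1,1,0\rangle$ | to $r$ with probability $1/2$ |
| final symbol | accept | $\langle0,-2,1\rangle$ | none |
| rule $r$ | $\pm$ | $\pm2\langle A_r,-1,0\rangle$ | $P_r$ |

The remaining probability $\mathrm{out}(s,a)\ge1/2$ leaves the core. Let $K$ be twice the largest modulus of a cost coordinate, so that $K$ bounds all expected total costs. Put $\mathbf b(X)=(0,K,0)$ on symbols and $\mathbf b(r)=(K,0,0)$ on rules.

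### 6.2 From Costs to Risks

Choose rationals $\omega$ and $\beta_l$ with $\max_l\alpha_l<\omega<1$ and $\alpha_l<\beta_l\le\min(\omega,\alpha_l/\omega)$. Add a safe sink, an unsafe sink $z_0$, and states $z_1,\dots,z_{j+1}$. The state $z_i$ moves to $z_{i-1}$ with probability $\beta_i$, and otherwise to the safe sink. Only $z_0$ is unsafe.

Since $\beta_l\beta_{l+1}\le\alpha_l<\beta_l$, induction on $l$ shows that $u_l(z_i)=\beta_l\cdots\beta_i$ for $l\le i$, and $u_l(z_i)=1$ for $l>i$. The vectors $\mathbf u=(u_j,u_{j+1},u_{j+2})$ of the safe sink, $z_{j-1}$, $z_j$ and $z_{j+1}$ are therefore

$$(0,0,0),\quad(1,1,1),\quad(\beta_j,1,1),\quad(\beta_j\beta_{j+1},\beta_{j+1},1).$$

In this tetrahedron, $\bar{\mathbf u}=(\alpha_j,\alpha_{j+1},\theta)$ has barycentric coordinates

$$1-\theta,\quad\frac{\alpha_j-\beta_j\alpha_{j+1}}{1-\beta_j},\quad\frac{\alpha_{j+1}-\alpha_j}{1-\beta_j}-\beta_{j+1}\frac{\theta-\alpha_{j+1}}{1-\beta_{j+1}},\quad\frac{\theta-\alpha_{j+1}}{1-\beta_{j+1}}.$$

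All four are positive for a rational $\theta$ slightly above $\alpha_{j+1}$. This is the only place where $\alpha_j<\alpha_{j+1}$ is used.

For a small rational $\varepsilon>0$, we can thus distribute the mass leaving the core under $(s,a)$ over these four states, so that the conditional mean of $\mathbf u$ is

$$\bar{\mathbf u}+\frac{\varepsilon}{\mathrm{out}(s,a)}\Big(\mathrm{cost}(s,a)-\mathbf b(s)+\sum_{s'\in\text{core}}P(s'|s,a)\,\mathbf b(s')\Big).\tag{4}$$

We also require $(1-\theta)/\varepsilon>K':=2K+K^2/\kappa_g$ and $\theta^*:=\theta-\varepsilon\kappa_g>0$. All of this is computable from the machine.

For a core history $h$ from $g$, define the *register* $y(h)$ as $-1$ times the product of the factors of the rule states that $h$ has left. It rises through the values $-n_0^{-t}$, changes sign after $g'$, and then at least doubles with each rule. In particular, it never decreases. Under every policy, $X_{\ell_0}$ is reached with register $n_0^{-t}$ for each $t\ge1$.

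**Lemma 8.** *If the machine never halts, an ordinary policy has $u_{j+2}(g)=\theta^*$.*

*Proof.* By (2), we can follow derivations so that $1/y\in N(X)$ at every grammar symbol, accepting when $y=1$. Then $|y|\le1$ throughout.

Randomize the signs so that the expected immediate cost is $-2\kappa_Xy\langle-1,1,0\rangle$ at a symbol that does not accept, and $-(2\kappa_ry/A_r)\langle A_r,-1,0\rangle$ at a rule. Both coefficients have modulus at most $2$, so this is possible. By (3), the bounded function

$$\mathbf c=\kappa_X\langle0,-2y,y^2\rangle\text{ at symbols},\qquad\mathbf c=\kappa_r\langle-2y,0,y^2\rangle\text{ at rules}$$

satisfies the one-step equations of the expected total cost, and hence equals it.

By (4), the expected value of $\mathbf u$ on leaving the core, given a history ending in $s$, is $\bar{\mathbf u}+\varepsilon(\mathbf c-\mathbf b(s))$. Its first two coordinates are at most $\alpha_j$ and $\alpha_{j+1}$. For $l<j$, the expected value of $u_l$ on leaving is at most $\beta_l\alpha_j\le\alpha_l$. Lemma 1 applies and gives $u_{j+2}(g)=\theta-\varepsilon\kappa_g$. □

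**Lemma 9.** *If some policy has $u_{j+2}(g)\le\theta^*$, the machine never halts.*

*Proof.* For a core history $h$ ending in $s$, put $\mathbf w(h)=(\mathbf u(h)-\bar{\mathbf u})/\varepsilon+\mathbf b(s)$. Below, sums range over the children $h'$ in the core. Risks are supermartingales, so (4) gives, coordinatewise,

$$\textstyle\mathbf w(h)\ge\mathbb E[\mathrm{cost}\mid h]+\sum_{h'}P(h'|h)\,\mathbf w(h').\tag{5}$$

Iterating shows that all coordinates of $\mathbf w$ are at least $-K$.

Let $y$ be the register of $h$ and $y^-$ that of its parent, with $y^-=-1$ at the root. Define

$$\Delta(h)=\Lambda(y^-,y)\cdot\mathbf w(h)+\kappa_sy^2.$$

Since $-1\le y^-\le y$,

$$\Delta(h)\ge w_3(h)-2K(1+y)+\kappa_gy^2\ge w_3(h)-K'.\tag{6}$$

If $h\not\models T_{j+1}$, then $w_3(h)=(1-\theta)/\varepsilon$, so $\Delta(h)>0$. If $h\models T_{j+1}$, we claim that

$$\textstyle\Delta(h)\ge P(\text{accept}\mid h)\,(y-1)^2+\sum_{h'}P(h'|h)\,\Delta(h').\tag{7}$$

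- At a symbol, $T_j$ gives $w_1\le0$. Replacing $\Lambda(y^-,y)$ by the nonnegative vector $\Lambda(y,y)$ can thus only decrease $\Delta$. This vector annihilates the costs of the actions $(r,\pm)$, and maps the cost of accepting to $1-2y$. Now use (5) and $\kappa_r=2\kappa_X$.
- At a rule, $y^-=y\le A_ry$, and $T_{j+1}$ gives $w_2\le0$. We may likewise replace $\Lambda(y,y)$ by $\Lambda(y,A_ry)$, which annihilates both costs. Now use (5) and (3).

By (6), $\inf\Delta$ is finite. The children in (7) have total probability at most $1/2$. Hence $\inf\Delta\ge\frac12\min(0,\inf\Delta)$, so $\Delta\ge0$ everywhere.

At the root, $\Delta=w_3+\kappa_g\le0$ by assumption. A history with $\Delta=0$ satisfies $T_{j+1}$, so (7) propagates $\Delta=0$ to every core history. It also shows that acceptance occurs only when $y=1$. By the first inequality in (6), the registers are bounded. The core histories below a grammar symbol therefore have bounded depth.

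At a grammar symbol $X$, the policy either accepts with $y=1$, or uses some rule $(A;Y,Z)$ and reaches both $Y$ and $Z$ with register $Ay$. Induction on the depth gives $1/y\in N(X)$. We conclude by (2). □

*Proof of Theorem 1(iii).* It remains to match the outer thresholds. Add a state $s^{j+2}$ that moves to $g$ with probability $\eta$, to $z_{j+1}$ with probability $\alpha_{j+2}-\eta\theta^*$, and otherwise to the safe sink. Take a rational $\eta>0$ so small that

$$\eta\theta^*\le\alpha_{j+2},\qquad\eta+\alpha_{j+2}\le\omega,\qquad\eta+\alpha_{j+2}\beta_l\le\alpha_l\quad(l\le j+1).$$

By Lemma 1, every policy satisfies $T_{j+1}$ at $s^{j+2}$, and

$$u_{j+2}(s^{j+2})=\alpha_{j+2}+\eta\,(\mathbb E[u_{j+2}(g)]-\theta^*),$$

where the expectation is over the first signal. By Lemmas 8 and 9, $T_{j+2}$ can be satisfied at $s^{j+2}$ exactly when the machine never halts.

For $j+2<l\le k$, let $s^l$ move to $s^{l-1}$ with probability $\beta_l$, and otherwise to the safe sink. If no policy satisfies $T_{l-1}$ at $s^{l-1}$, then $u_l(s^l)\ge\beta_l>\alpha_l$. If one does, it has $u_l(s^{l-1})\le\omega$, and Lemma 1 gives $u_l(s^l)\le\beta_l\omega\le\alpha_l$.

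Take $s^k$ as the initial state, with all rewards and $\rho$ equal to $0$. The witness of Lemma 8 is ordinary and Lemma 9 covers mixed policies, so hardness holds for both classes. Membership in $\Pi^0_1$ is Lemma 2. □

## 7 Conclusion

We classified the iterated safety specifications of CPCTL. When the inner thresholds do not decrease outwards, only one of them constrains the agent at a time. Synthesis is then polynomial, and an optimal mixed policy needs only finitely many of the continuum of promises that a shield offers. A single descent among the inner thresholds makes synthesis undecidable.

Three questions remain open. Our decision procedure for rewards has no complexity bound, and it does not recognize when a given policy is optimal. The reward problem for ordinary policies is unresolved even for $\Phi_q$, where Example 1 rules out an argument by finite memory. Finally, our polynomial bound is for a fixed tower, and we do not know the complexity when the depth is part of the input.
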